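# Causal contextual bandits with hidden confounders: how many targeted experiments are needed?

Claude

*Autonomous unpublished manuscript*

We study a contextual bandit agent that knows a causal graph, holds an observational log, and can request experiments on chosen context-action pairs, or *cells*. We allow hidden confounders and ask how many distinct cells are needed for simple regret to vanish. Throughout, variables are finite-valued, the reward is binary, mechanisms are positive, and the action does not affect the targetable contexts.

Suppose that the action affects only the reward, and that every untargetable context joined to the reward by a chain of hidden confounders is a parent of the reward. Then the answer is exactly $Kr$, where $K$ is the number of actions and $r$ is an explicit count read off the graph. A one-shot table built without any data attains this number, and no sequential agent improves on it. For one family of graphs, $k+1$ of the $2^k$ subgroups suffice, although the mean reward can depend on all $k$ contexts. If in addition all contexts are targetable and the log is unlimited, the worst-case one-shot regret with a large budget of $B$ samples has order $\sqrt{Kr/B}$, up to a factor $\sqrt{\ln K}$. Finally, for any fixed graph and number of actions, without the two structural assumptions, we determine the number of cells within a factor $1+o(1)$ as the common domain size of the targetable contexts grows.

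**KEYWORDS** causal contextual bandits, hidden confounders, targeted experiments, data integration, identification

## 1 Introduction

Personalized decisions in medicine, marketing and software are often learned from two sources. One is a large log of past decisions. The other is a set of experiments, each of which tries one action on one subgroup. The number of subgroups grows exponentially with the number of attributes, so usually only a few of these experiments can be run.

Subramanian and Ravindran (2024) modeled this as a causal contextual bandit in which the agent submits one table of targeted experiments. They asked which table should be acquired, given the causal graph, and how its results should be combined with the log. Their soundness proof lets the number of samples in every cell tend to infinity. They also assume that nothing is confounded by hidden variables, and list the removal of this assumption as future work.

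Hidden confounding is what makes experiments indispensable. Without it, a large log with full support already determines an optimal policy. This paper determines how many cells are needed when it is present, which cells to choose, and how to compute the remaining ones.

### 1.1 Motivating examples

A firm wants to choose an offer for each customer group. Past offers were made by salespeople who used unrecorded impressions, so the log is confounded. Two binary attributes are recorded. The first, $C_1$, shares a hidden cause with the purchase $Y$. The second, $C_2$, shares a different hidden cause with $C_1$.

The best offer can depend on both attributes. Even so, only three of the four groups need an experiment. Under a fixed offer, $Y$ is independent of $C_2$, so the two groups with $C_2=1$ reveal the overall purchase rate. One more group then gives the last by subtraction, using group sizes from the log. With a chain of $k$ attributes, $k+1$ groups suffice (Section 4).

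### 1.2 Our framework

We keep the protocol of Subramanian and Ravindran (2024) and add hidden variables to the graph. Their cost function is arbitrary, and we study its two basic cases. In the first, the cost lies in setting up a cell, so we count distinct cells. In the second, the cost lies in the samples.

### 1.3 Contributions

All results assume the finite, positive models of Section 2.1.

1. For every graph we give an explicit table and a recursion that recovers all mean rewards from it and the log (Theorem 3.1).
2. When the action affects only the reward (A1), and auxiliary contexts confounded with the reward are its parents (A2), this table is exactly optimal, even among sequential agents (Theorem 3.2).
3. Under (A1), we give a necessary and sufficient condition for a table to determine a given mean reward (Theorem 3.6).
4. Under (A1), with all contexts targetable, the same graph parameter governs worst-case regret for large logs and budgets (Theorem 3.7).
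5. Without (A1) or (A2), we determine the number of cells asymptotically in the domain size of the targetable contexts (Theorem 3.8).

### 1.4 Related work

Causal bandits use a graph to share information between interventions (Lattimore et al., 2016) or to discard interventions (Lee and Bareinboim, 2018). Targeting of subgroups was introduced by Subramanian and Ravindran (2022). Shahverdikondori et al. (2026) study the choice of subgroups with unrelated rewards. Zanette et al. (2021) and Brunskill et al. (2026) plan experiments under an assumed linear reward model. Kallus et al. (2018) extrapolate from a limited trial by assuming a parametric form for the confounding bias. We make no assumption on functional form.

Identification theory decides whether an effect follows from observations or from given experiments (Shpitser and Pearl, 2006; Lee et al., 2019). Akbari et al. (2022) minimize the cost of the variables intervened on, and Maringgele and Etesami (2026) select experiments that narrow bounds on an effect. Chen and Darwiche (2025) study queries about particular values. In our problem the intervened variable is fixed, and the choice is among values of the conditioning variables. To our knowledge, the minimum number of such experiments was not known.

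Our tools have the following sources. The factors in Section 2.2.2 are those of Tian and Pearl (2002), and their coordinates are those of Evans and Richardson (2019). Linearity in the parameters of one vertex was used for model fitting by Evans and Richardson (2010). Evans (2018) proved that the observational coordinates obey no further equations. Our Lemma 3.3 is a version of his theorem for all factors at once, and borrows his zero-sum perturbations. The upper bound in Theorem 3.8 combines the transport of factors between populations (Bareinboim and Pearl, 2014) with covering designs (Acharya et al., 2018).

## 2 Methodology

### 2.1 Problem formalism

#### 2.1.1 Underlying model

The observed variables are $V=\mathcal C\cup\{X,Y\}$: the contexts, the action and the reward. A subset $A\subseteq\mathcal C$ is *targetable*, and the other contexts are *auxiliary*. Each $v\in V$ takes values in $\{0,\dots,d_v-1\}$, with $d_v\ge2$, $d_X=K$ and $d_Y=2$. We write $\mathsf{val}(S)$ for the set of assignments to $S$.

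The known graph $\mathcal G$ is a directed acyclic graph on $V$ and some parentless hidden variables. We write $\mathrm{pa}(v)$ for the observed parents of $v$, and $u\leftrightarrow v$ if $u$ and $v$ share a hidden parent. No variable in $A$ is a descendant of $X$.

A *model* gives the hidden variables independent laws on finite sets of any size. It gives each $v\in V$ a conditional distribution $p_v$ given all its parents, called its mechanism. All mechanisms are strictly positive.

#### 2.1.2 Protocol

The log consists of $n$ independent draws from $\mathbb P(V)$, the *log law*. A *cell* is a pair $(x,a)\in\mathsf{val}(X)\times\mathsf{val}(A)$, and a *table* is a set of cells. A sample from a cell is a draw of the remaining observed variables from $\mathbb P(\cdot\mid do(x),a)$.

A one-shot agent sees the log and then requests all its samples together. A sequential agent may choose each sample after seeing the earlier ones. Both may randomize.

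#### 2.1.3 Objective

Let $\mu(x,a)=\mathbb E[Y\mid do(x),a]$. The agent returns a policy $\hat\phi:\mathsf{val}(A)\to\mathsf{val}(X)$, with

$$Regret=\sum_a\mathbb P(a)\Big[\max_x\mu(x,a)-\mu(\hat\phi(a),a)\Big].$$

An agent is *sound* if, in every model, its expected regret tends to zero as $n\to\infty$. Its number of samples may grow with $n$. Let $s(\mathcal G)$ be the least $s$ such that some sound sequential agent never samples from more than $s$ distinct cells. The dependence on $A$ and the domain sizes is left implicit.

#### 2.1.4 Assumptions

We use the following only where stated.

- **(A1)** $Y$ is the only proper descendant of $X$.
- **(A2)** Every auxiliary context joined to $Y$ by a $\leftrightarrow$-path avoiding $X$ is a parent of $Y$.

Assumption (A1) is the setting of Subramanian and Ravindran (2024). Assumption (A2) holds under arbitrary hidden confounding if all contexts are targetable.

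### 2.2 Solution approach

#### 2.2.1 Overall idea

The experimental distribution is built from factors, some of which the log determines. We assign a block of cells to each of the others. The blocks are chosen so that the equations linking cells to factors are triangular in every model, and can be solved one at a time.

#### 2.2.2 Factors and hedged sets

For $S\subseteq V$, let $\mathrm{pa}(S)=\bigcup_{v\in S}\mathrm{pa}(v)$, which may meet $S$. Put $\bar S=S\cup\mathrm{pa}(S)$. The *sinks* of $S$ are $H(S)=S\setminus\mathrm{pa}(S)$. The *districts* of $S$ are the components of the graph that $\leftrightarrow$ induces on $S$. We call $S$ *connected* if it has exactly one district.

The *factor* of $S$ is the function $Q[S]=\mathbb E\prod_{v\in S}p_v$ of an assignment $z$ to $V$, where the expectation is over the hidden variables. The definition gives three properties.

- **(Q1)** $Q[S]$ depends only on $z_{\bar S}$.
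- **(Q2)** $Q[S]$ is the product of the factors of the districts of $S$, and $Q[\emptyset]=1$.
- **(Q3)** $\sum_{z_h}Q[S]=Q[S\setminus h]$ for each $h\in H(S)$.

A *system* is any family of real functions $q[S]$ with these properties. The *coordinates* of a connected set $S$ are the values of $q[S]$ at the assignments to $\bar S$ in which all sinks of $S$ are nonzero.

A set is *reachable* from $T$ if it is obtained by repeatedly deleting a sink or a whole district of the current set. For example, $S\subseteq T$ is reachable whenever $\mathrm{pa}(S)\cap T\subseteq S$. Let $\mathcal I(T)$ be the family of connected sets reachable from $T$.

**Lemma 2.1.**

(a) If $S$ is reachable from $T$ and $S\subseteq T'\subseteq T$, then $S$ is reachable from $T'$. If also $T'$ is connected and $\emptyset\ne S\ne T'$, then $T'$ has a sink outside $\bar S$.

(b) If $S$ is reachable from $T$, then $Q[S]$ is obtained from $Q[T]$ by sums, products and quotients.

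(c) In any system, $q[T]$ is determined by the coordinates of the sets in $\mathcal I(T)$.

*Proof.* (a) Intersect each set in the deletion sequence with $T'$. A deleted sink either misses $T'$ or is a sink of the intersection. A deleted district meets $T'$ in a union of districts of the intersection. For the second claim, the first deletion from $T'$ must remove a sink outside $S$, and a sink of $T'$ is not in $\mathrm{pa}(S)$.

(b) Sinks are handled by (Q3). Let $D$ be a district of $T$. List $T$ in topological order as $t_1,t_2,\dots$, with initial segments $T_j$. Then (Q3) gives each $Q[T_j]$, and (Q2) gives $Q[T_j]=Q[T_j\cap D]\,Q[T_j\setminus D]$. Hence

$$Q[D]=\prod_{j:\,t_j\in D}\frac{Q[T_j]}{Q[T_{j-1}]},\qquad Q[T\setminus D]=\frac{Q[T]}{Q[D]}.\tag{1}$$

(c) Induct on $|T|$. If $T$ is not connected, use (Q2). Otherwise, an entry of $q[T]$ with no zero sink is a coordinate. An entry with a zero sink $h$ is expressed by (Q3) through $q[T\setminus h]$ and entries with fewer zero sinks. ∎

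Put $W=V\setminus\{X\}$. The log law is $Q[V]$, and the law under $do(X=z_X)$ is $Q[W]$. We call the sets in $\mathcal I(W)\setminus\mathcal I(V)$ *hedged*, after the obstruction of Shpitser and Pearl (2006).

Every hedged set contains a proper descendant of $X$. Otherwise, by Lemma 2.1(a), it would be reachable from the set of non-descendants of $X$, which is reachable from $V$.

Let $N$ consist of $A$, $Y$, and all observed variables with a directed path to these that avoids $X$. Then $N$ is reachable from $W$, and

$$\mathbb P(a)\,\mu(x,a)=\sum_{z_{N\setminus A}}z_Y\,Q[N](z),\qquad (z_X,z_A)=(x,a).\tag{2}$$

Let $\mathcal H=\mathcal I(N)\setminus\mathcal I(V)$ be the family of hedged sets inside $N$, and define

$$\ell(S)=\prod_{v\in H(S)\cap A}(d_v-1)\prod_{v\in\mathrm{pa}(S)\cap(A\cup\{X\})}d_v .$$

Under (A1), every hedged set contains $Y$ and has $X$ as a parent. Then $\sum_{S\in\mathcal H}\ell(S)=Kr$, where

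$$r=\sum_{S\in\mathcal H}\ \prod_{v\in H(S)\cap A}(d_v-1)\prod_{v\in\mathrm{pa}(S)\cap A}d_v .\tag{3}$$

We call $r$ the *hedge number*.

#### 2.2.3 The table

List $N$ in topological order as $v_1,v_2,\dots$, with the $i_0$ non-descendants of $X$ first. Put $N_i=\{v_1,\dots,v_i\}$, so that $A\subseteq N_{i_0}$. The *weight* of $R\subseteq N$ is $\sum_{v_j\in R}2^j$.

Let $S\in\mathcal H$ have last vertex $v_i$, so that $i>i_0$. A *blocker* of $S$ is a set $R\subseteq N_i\setminus\bar S$ that contains a sink of every connected $S'$ with $S\subsetneq S'\subseteq N_i$. By Lemma 2.1(a), $N_i\setminus\bar S$ is a blocker. Let $R_S$ be the blocker of least weight.

The block $\mathcal T_S$ consists of the assignments to $A\cup\{X\}$ in which

- variables in $\mathrm{pa}(S)$ take any value;
- variables in $H(S)$ take any nonzero value;
- variables in $R_S$ equal $0$;
- all other variables equal $1$.

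It has $\ell(S)$ cells. Our table is $\mathcal T^*=\bigcup_{S\in\mathcal H}\mathcal T_S$.

#### 2.2.4 Algorithm

Fix $i>i_0$ and an assignment $z$ to $N_i\cup\{X\}$. Let $Z(z)=\{v\in N_{i-1}:z_v=0\}$. Starting from $N_i$, repeatedly delete a district that does not contain $v_i$, or a sink that lies in $Z(z)$. Call the final set $S(z)$. It belongs to $\mathcal I(N)$.

**Lemma 2.2.** $S(z)$ is the largest connected subset of $N_i$ that contains $v_i$ and has no sink in $Z(z)$. Moreover,

$$Q[S(z)](z)=\alpha(z,z)\,Q[N_i](z)+\sum_{z':\,Z(z')\subsetneq Z(z)}\alpha(z,z')\,Q[N_i](z'),\tag{4}$$

where $\alpha(z,z)>0$ and all coefficients are rational functions of $Q[N_{i-1}]$.

*Proof.* The final set has the stated properties. Any set with these properties survives each deletion: it lies in the district of $v_i$, and a sink of the current set that belongs to it is one of its own sinks.

Deleting a district $D$ divides the current factor by $Q[D]>0$. Since $v_i\notin D$, Lemma 2.1(a,b) gives $Q[D]$ from $Q[N_{i-1}]$. Deleting a sink sums the current factor over one variable of $Z(z)$. Composing these steps expresses $Q[S(z)](z)$ as a positive combination of the values $Q[N_i](z')$, where $z'$ differs from $z$ only on the summed variables. For $z'\ne z$ this implies $Z(z')\subsetneq Z(z)$. ∎

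If $S=S(z)$ is hedged, let $z^*$ equal $z$ on $\bar S$, $0$ on $R_S$, and $1$ elsewhere.

**Algorithm 1.**

1. Request $n$ samples from each cell of $\mathcal T^*$. Below, replace probabilities by empirical frequencies. If a division by zero occurs, return any policy.
2. Obtain $Q[N_{i_0}]$ from the log.
3. For $i=i_0+1,\dots,|N|$, process the assignments $z$ in nondecreasing order of the weight of $Z(z)$. Put $S=S(z)$.
   - If $S$ is not hedged, obtain $Q[S](z)$ from the log by Lemma 2.1(b).
   - If $S$ is hedged, obtain $Q[S](z)$ from Equation 4 at $z^*$, reading $Q[N_i](z^*)$ from the experiments.
   - Solve Equation 4 at $z$ for $Q[N_i](z)$.
4. Compute $\mu$ by Equation 2 and return a policy that maximizes it.

## 3 Theoretical results

We first prove that the algorithm is sound, and then that its table is optimal under (A1) and (A2). We next treat other tables and regret at a given budget. Section 3.5 returns to arbitrary graphs.

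### 3.1 Soundness

**Theorem 3.1 (Soundness).** For every graph and model, the log law and the laws of the cells in $\mathcal T^*$ determine $\mu$. Algorithm 1 has expected regret $O(n^{-1/2})$, with a constant depending on the model. In particular, $s(\mathcal G)\le\sum_{S\in\mathcal H}\ell(S)$.

*Proof.* First run the algorithm with exact probabilities. Assume inductively that $Q[N_{i-1}]$ is correct, and that $Q[N_i](z')$ is correct whenever $Z(z')$ is lighter than $Z(z)$. By Lemma 2.2, it suffices to check that $Q[S](z)$ is computed correctly when $S=S(z)$ is hedged. We need three facts.

*First, $S(z^*)=S$.* The set $S$ has no sink in $Z(z^*)$. Every larger connected subset of $N_i$ has a sink in $R_S\subseteq Z(z^*)$. So the left side of Equation 4 at $z^*$ is $Q[S](z^*)$, which equals $Q[S](z)$ by (Q1).

*Second, $Z(z^*)$ is no heavier than $Z(z)$.* By maximality, every connected $S'$ with $S\subsetneq S'\subseteq N_i$ has a sink $h\in Z(z)$. This sink is not in $\mathrm{pa}(S)$. It is not in $S$ either, since it would then be a sink of $S$ lying in $Z(z)$. Thus $Z(z)\setminus\bar S$ is a blocker, and weighs at least as much as $R_S=Z(z^*)\setminus\bar S$. The two zero sets agree on $\bar S$. Hence every term in the sum in Equation 4 at $z^*$ is already known.

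*Third, $Q[N_i](z^*)$ is observed.* The cell $(z^*_X,z^*_A)$ lies in $\mathcal T_S$, and

$$Q[N_i](z^*)=\mathbb P(z^*_A)\,\mathbb P\big(z^*_{N_i\setminus A}\mid do(z^*_X),z^*_A\big).\tag{5}$$

This completes the induction.

The computed means are fixed rational functions of the input frequencies, and no denominator vanishes at the true probabilities. They are therefore Lipschitz in a neighborhood of the truth. The frequencies have expected error $O(n^{-1/2})$ and leave that neighborhood with probability $O(1/n)$. Regret is at most $1$, and at most twice the largest error in $\mu$. ∎

### 3.2 The exact number of cells

**Theorem 3.2 (Exact number of cells).** Under (A1) and (A2),

$$s(\mathcal G)=|\mathcal T^*|=Kr .$$

*Proof.* Theorem 3.1 gives $s(\mathcal G)\le|\mathcal T^*|\le Kr$. For the converse we construct, for each action, an $r$-dimensional family of reward functions that the log cannot distinguish.

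#### 3.2.1 Changing the experiments while keeping the log

Let $S$ be connected. Let $w$ be a function of $z_{\bar S}$ with $\sum_{z_h}w=0$ for every $h\in H(S)$. The *perturbation of a system $q$ by $w$ at $S$* is

$$q'[T]=q[T]+\mathbf 1\{S\subseteq T\}\;w\;q[T\setminus S].\tag{6}$$

This is again a system. Property (Q1) is clear, and (Q2) holds because $S$ lies in a single district of any $T\supseteq S$. For (Q3), let $h$ be a sink of $T\supseteq S$. If $h\in S$, then $q[T\setminus S]$ does not depend on $z_h$, and the added term sums to zero. If $h\notin S$, then $w$ does not depend on $z_h$, and the added term sums to $w\,q[(T\setminus h)\setminus S]$.

**Lemma 3.3.** List the coordinates of all connected subsets of $V$ in one vector. Every vector sufficiently close to that of a model is also that of a model.

*Proof.* Enumerate the coordinates as $(S_j,z^j)$, $j=1,\dots,L$, with $|S_j|$ nondecreasing. Fix $j$ and write $S=S_j$. For $v\in S$ put

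$$f_v(z)=\mathbf 1\{z_{\mathrm{pa}(v)}=z^j_{\mathrm{pa}(v)}\}\big(\mathbf 1\{z_v=z^j_v\}-\mathbf 1\{z_v=o_v\}\big).$$

Here $o_v=0$ if $v$ is a sink of $S$, and otherwise $o_v$ is any value different from $z^j_v$. A non-sink is fixed by the indicator belonging to one of its children. Therefore

$$w_j:=\prod_{v\in S}f_v=\mathbf 1\{z_{\mathrm{pa}(S)}=z^j_{\mathrm{pa}(S)}\}\prod_{h\in H(S)}\big(\mathbf 1\{z_h=z^j_h\}-\mathbf 1\{z_h=0\}\big).$$

Take a spanning tree of $S$ under $\leftrightarrow$. For each tree edge, append a new independent fair sign to a hidden parent of its two ends. Let $\sigma_v$ be the product of the signs on the tree edges at $v$. Replace $p_v$ by $p_v+\tau_v\sigma_vf_v$ for $v\in S$. This preserves normalization.

For $R\subseteq S$, the expectation of $\prod_{v\in R}\sigma_v$ is $1$ if $R$ is $\emptyset$ or $S$. Otherwise it is $0$, because some tree edge has exactly one end in $R$. Expanding the products shows that the factors are perturbed at $S$ by $t_jw_j$, where $t_j=\prod_v\tau_v$.

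Perform these operations for $j=1,\dots,L$. Let $\delta$ be the least entry of the original mechanisms divided by $2L$. All mechanisms stay positive if every $|\tau_v|\le\delta$. So any values $|t_j|\le\delta^{|V|}$ can be obtained.

Operation $j$ adds $t_j$ to coordinate $j$, and otherwise changes only coordinates of strict supersets of $S_j$. The total change in coordinate $j$ is thus $t_j$ plus a polynomial in $t_1,\dots,t_{j-1}$ that vanishes at zero. This triangular map has a continuous inverse, which proves the lemma. ∎

**Lemma 3.4.** Fix a model with factors $Q$ and a finite list of hedged sets. Let $q$ be obtained from $Q$ by sufficiently small perturbations at these sets. Then some model has factors $Q'$ with $Q'[V]=Q[V]$ and $Q'[W]=q[W]$.

*Proof.* No $T\in\mathcal I(V)\cap\mathcal I(W)$ contains a hedged set, since by Lemma 2.1(a) that set would be reachable from $T$ and hence from $V$. So $q[T]=Q[T]$ for such $T$. By Lemma 3.3, some model has the coordinates of $q$ on the hedged sets and those of $Q$ on all other sets. Its coordinates agree with $Q$ on $\mathcal I(V)$ and with $q$ on $\mathcal I(W)$. Apply Lemma 2.1(c). ∎

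#### 3.2.2 Sequential agents

**Lemma 3.5.** Let $\mathcal M_0$ be a model with $\mu\equiv1/2$. Suppose that for every table $\mathcal T$ with fewer than $s$ cells there are models $\mathcal M^\pm_{\mathcal T}$ such that

1. they agree with $\mathcal M_0$ on the log law and on the laws of the cells in $\mathcal T$;
2. their means are $1/2\pm\Delta_{\mathcal T}$, where $\Delta_{\mathcal T}(\cdot,a)$ is nonconstant for some $a$.

Then $s(\mathcal G)\ge s$.

*Proof.* Consider an agent that always uses fewer than $s$ cells, and fix $n$. Under $\mathcal M_0$, some table $\mathcal T$ is exactly the set of cells used with probability at least $2^{-K|\mathsf{val}(A)|}$. Runs that use only $\mathcal T$ have the same probabilities under $\mathcal M_0$ and $\mathcal M^\pm_{\mathcal T}$. For any policy, the regrets in the latter two models sum to

$$\sum_a\mathbb P(a)\Big[\max_x\Delta_{\mathcal T}(x,a)-\min_x\Delta_{\mathcal T}(x,a)\Big]>0 .$$

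So the expected regret, summed over the finitely many models $\mathcal M_{\mathcal T}^\pm$, is bounded below by a positive constant independent of $n$. The agent is not sound. ∎

#### 3.2.3 Final bound

Let $\mathcal M_0$ make all observed variables independent and uniform. By (A1) and (A2), every $S\in\mathcal H$ contains $Y$, and its other sinks lie in $A$.

Let $F_S$ be the space of functions of $a$ that depend only on $\bar S\cap A$ and sum to zero over each variable in $H(S)\setminus\{Y\}$. Its dimension is $\ell(S)/K$.

These spaces are orthogonal under the uniform law. Indeed, take distinct $S,S'\in\mathcal H$, say with $S'\not\subseteq S$. Their union is connected, because both contain $Y$. By Lemma 2.1(a), it has a sink $h\notin\bar S$, and then $h\in H(S')\setminus\{Y\}$. Functions in $F_S$ do not depend on $z_h$, while those in $F_{S'}$ sum to zero over it. Hence $F=\bigoplus_{S\in\mathcal H}F_S$ has dimension $r$.

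Take an action $x_0$ and a small $f=\sum_Sf_S\in F$. Perturb the factors of $\mathcal M_0$ at each $S\in\mathcal H$ by

$$w_S=\frac{(2z_Y-1)\,\mathbf 1\{z_X=x_0\}\,f_S(z_A)}{|\mathsf{val}(S\setminus Y)|}.$$

The sets $W\setminus S$ do not contain $Y$, so their factors remain uniform throughout. Equation 6 and Lemma 3.4 give a model with uniform log law in which, under $do(x)$, the contexts $c$ are uniform and

$$\mathbb P(Y=1\mid do(x),c)=\tfrac12+\mathbf 1\{x=x_0\}\,f(c_A).\tag{7}$$

A table with fewer than $Kr$ cells has fewer than $r$ cells for some action $x_0$. Some nonzero $f\in F$ vanishes on all of them. After scaling, the models for $f$ and $-f$ satisfy the hypotheses of Lemma 3.5. This completes the proof of Theorem 3.2. ∎

#### 3.2.4 Discussion

The lower bound allows the agent to use the log and all earlier outcomes when choosing cells. The table $\mathcal T^*$ uses neither. Assumption (A2) was needed only to ensure that no set in $\mathcal H$ has an auxiliary sink, and can be replaced by that condition.

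### 3.3 Which cells inform which

**Theorem 3.6 (Exact information leakage).** Assume (A1). Let $\theta_x\in[0,1]^{\bar r}$ list the coordinates of all hedged sets at $X=x$. There are $b(x,c)\in\mathbb R$ and $\psi(c)\in\mathbb R^{\bar r}$, rational functions of the log law, such that in every model

$$\mathbb P(Y=1,c\mid do(x))=b(x,c)+\psi(c)\cdot\theta_x .\tag{8}$$

Fix any model and any table $\mathcal T$.

(a) The mean $\mu(x,a)$ is the same in all models with this log law and these laws on $\mathcal T$ if and only if

$$\sum_{c:\,c_A=a}\psi(c)\ \in\ \mathrm{span}\{\psi(c):(x,c_A)\in\mathcal T\}.$$

(b) If $A=\mathcal C$, then $\bar r=r$ and the vectors $\psi(c)$ span $\mathbb R^r$. The minimal tables that determine all means are exactly those that select a basis for each action.

*Proof.* Apply the recursion of Lemma 2.1(c) to $Q[W]$ at $(x,c,Y=1)$. It never changes $x$, and each of its products has only one factor containing $Y$. Factors without $Y$ are determined by the log and do not depend on $x$. The coordinates of sets that are not hedged are also determined by the log. Every hedged set contains $Y$, so the result is affine in $\theta_x$, with linear coefficients independent of $x$. This is Equation 8.

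(a) Given the log law, the law of cell $(x,a)$ is equivalent to the numbers $\psi(c)\cdot\theta_x$ with $c_A=a$. This proves sufficiency. If the condition fails, choose a small vector orthogonal to the span but not to $\sum_{c_A=a}\psi(c)$. By Lemma 3.3, we can add it to $\theta_x$ while keeping every other coordinate. This changes $\mu(x,a)$, but neither the log law nor the laws on $\mathcal T$.

(b) Here $N=W$, so counting coordinates gives $\bar r=r$. Suppose that a small nonzero vector is orthogonal to all $\psi(c)$. Adding it to $\theta_x$ gives a model with the same $Q[W]$ and different coordinates on $\mathcal I(W)$. This contradicts Lemma 2.1(b). The last claim follows from (a). ∎

In case (b), determining all means therefore takes $Kr$ cells in *every* model. Given the log law and arbitrary nonnegative set-up costs, a cheapest such table is a minimum-weight basis of a matroid, which the greedy algorithm finds (Edmonds, 1971).

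### 3.4 Regret bound

A smallest table may amplify noise. We now show that a constant factor more cells suffice to control it.

**Theorem 3.7 (Regret bound).** Assume (A1).

(a) For $B\ge8K(\bar r+1)$, some one-shot agent uses at most $B$ samples from at most $4K(\bar r+1)$ cells and has

$$\mathbb E[Regret]\le4\sqrt{\frac{K\bar r\ln K}{B}}+\frac{C}{\sqrt n},$$

where $C$ depends only on the graph, the domains and the log law.

(b) Assume also (A2), and let $B$ exceed a threshold depending on the graph and the domains. Every one-shot agent with at most $B$ samples has expected regret at least $\frac1{40}\sqrt{Kr/B}$ in some model with uniform log law, even if it is told that law. For sequential agents the same holds with $\frac1{40}\sqrt{r/B}$.

*Proof of (a).* Following Chen and Price (2019), we design the regression by sparsification. We use this case of the theorem of Batson et al. (2012). If $\mathcal L$ is a $j$-dimensional space of functions on a finite probability space, there are weights $\lambda_a\ge0$, at most $4j$ of them nonzero, with

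$$\mathbb Ef^2\le\sum_a\lambda_af(a)^2\le9\,\mathbb Ef^2\qquad\text{for all }f\in\mathcal L.$$

Let $\hat{\mathbb P}$ be the empirical log law. If it is not positive, return any policy. Outside an event of probability $O(1/n)$ we have $\hat{\mathbb P}\ge\frac34\mathbb P$. Condition on such a log.

Sum Equation 8 over the auxiliary contexts, divide by $\mathbb P(a)$, and substitute $\hat{\mathbb P}$ in the coefficients. Their denominators do not vanish on positive laws, so

$$\mu(x,a)=\hat b(x,a)+\hat\psi(a)\cdot\theta_x+\zeta(x,a),\qquad\|\zeta\|_\infty=O(\|\hat{\mathbb P}-\mathbb P\|_\infty).$$

Apply sparsification under $\hat{\mathbb P}$ to the span of $1$ and the components of $\hat\psi$. The constant function gives $\sum_a\lambda_a\le9$. For each action, request $n_a=\lceil B\lambda_a/(18K)\rceil$ samples at $a$. Then

$$\sum_an_a\le\frac BK,\qquad\sum_an_af(a)^2\ge\frac B{18K}\,\hat{\mathbb E}f^2\quad(f\in\mathcal L).$$

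For each action, regress $Y-\hat b$ on $\hat\psi$ by least squares. Return a policy maximizing the fitted means.

The error in a fitted mean has a noise part $\xi(x,a)$ and a part due to $\zeta$. By Hoeffding's lemma, $\xi(x,a)$ is centered and sub-Gaussian, with a variance proxy $\sigma_a^2$ equal to one quarter of the leverage at $a$. The last display gives $\hat{\mathbb E}\sigma_a^2\le18K\bar r/(4B)$. Least squares is an orthogonal projection for the weights $n_a$, so the same display bounds the $L^2(\hat{\mathbb P})$ norm of the second part by $(1+\sqrt{18})\|\zeta\|_\infty$.

The regret at $a$ is at most the largest error minus the error of a fixed optimal action. Also $\mathbb E\max_x\xi(x,a)\le\sigma_a\sqrt{2\ln K}$. Using $\mathbb P\le\frac43\hat{\mathbb P}$, the conditional expected regret is at most

$$\frac43\sqrt{\frac{9K\bar r\ln K}{B}}+O(\|\zeta\|_\infty).$$

Averaging over the log proves (a).

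*Proof of (b).* Assume $r\ge1$. Let $\chi=(\chi_1,\dots,\chi_r)$ be an orthonormal basis of the space $F$ of Section 3.2.3 under the uniform law. This space is invariant under permutations of the values of each variable, and these act transitively on $\mathsf{val}(A)$. Hence $|\chi(a)|^2=r$ for all $a$.

Use the models in Equation 7 with $f=\omega\cdot\chi$. Here $\omega$ ranges over a fixed centered ball, small enough that the models exist and $|f|\le1/4$. For a sequential agent, fix $x_0$ and put $B'=B$. For a one-shot agent, draw $x_0$ uniformly, reveal it after the request, and put $B'=B/K$. In both cases, action $x_0$ receives at most $B'$ samples in expectation.

Draw $\omega$ from $\mathcal N(0,\varepsilon^2I)$ conditioned on the ball, where $\varepsilon=1/(6\sqrt{B'})$. Every posterior is this Gaussian density times a log-concave function. Any such distribution has covariance $\Sigma\preceq\varepsilon^2I$ (Brascamp and Lieb, 1976).

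The posterior mean is a martingale starting at zero. It moves only on samples of $x_0$. A sample at $a$ with predictive mean $\bar y\in[\frac14,\frac34]$ moves it by

$$\frac{\Sigma\chi(a)\,(Y-\bar y)}{\bar y(1-\bar y)},$$

whose conditional expected squared length is at most $\frac{16}3\varepsilon^4r$. So the final posterior mean $\bar\omega$ satisfies

$$\mathbb E|\bar\omega|^2\le\tfrac{16}3B'\varepsilon^4r=\tfrac4{27}\varepsilon^2r .$$

The expected regret at $a$ is at least

$$\mathbb E(\omega\cdot\chi(a))_+-\mathbb E(\bar\omega\cdot\chi(a))_+=\tfrac12\mathbb E|\omega\cdot\chi(a)|-\tfrac12\mathbb E|\bar\omega\cdot\chi(a)|.$$

As $B\to\infty$, the ratio $\mathbb E|\omega\cdot\chi(a)|/(\varepsilon\sqrt r)$ tends to $\sqrt{2/\pi}>3/4$. The average over $a$ of $\mathbb E|\bar\omega\cdot\chi(a)|$ is at most $(\mathbb E|\bar\omega|^2)^{1/2}$. For large $B$, the Bayes regret is therefore at least

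$$\tfrac12\Big(\tfrac34-\sqrt{4/27}\Big)\varepsilon\sqrt r\ \ge\ \tfrac1{40}\sqrt{r/B'} .\qquad∎$$

When $A=\mathcal C$ and the log is unlimited, the two one-shot bounds differ by a factor $O(\sqrt{\ln K})$, whatever the graph.

### 3.5 Arbitrary graphs

We now drop (A1) and (A2). Let $\mathcal D$ be the family of hedged districts of $N$. If it is empty, the log determines $Q[N]$ and $s(\mathcal G)=0$. Otherwise put

$$J_D=\bar D\cap(A\cup\{X\}),\qquad m=\max_{D\in\mathcal D}|\mathsf{val}(J_D)| .$$

A table is *covering* if it contains every assignment to $J_D$ as the restriction of some cell, for every $D\in\mathcal D$. Let $\mathrm{cov}(\mathcal G)$ be the least size of a covering table.

**Theorem 3.8 (Arbitrary graphs).** Suppose that $\mathcal D\ne\emptyset$.

(a) Every covering table supports a sound one-shot agent, and

$$\max_{D\in\mathcal D}\ell(D)\le s(\mathcal G)\le\mathrm{cov}(\mathcal G)\le1+m\ln(|V|m).$$

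(b) If no $D\in\mathcal D$ has a targetable sink, then $s(\mathcal G)=\mathrm{cov}(\mathcal G)$.

(c) Fix the graph and $K$, and let every targetable context have $d$ values. As $d\to\infty$, both $s(\mathcal G)$ and $\mathrm{cov}(\mathcal G)$ equal $(1+o(1))\,m$.

*Proof.* We treat the upper bounds first. The lower bounds require a model in which a change to $Q[D]$ is carried to the reward.

#### 3.5.1 Upper bounds

For $i\le i_0$, the log gives $Q[N_i]$. For $i>i_0$, Equation 5 gives $Q[N_i]$ at every assignment whose cell is in the table. Equation 1 then gives $Q[D]$ at these assignments. For a covering table, (Q1) extends this to all assignments. The other districts of $N$ are determined by the log. We obtain $Q[N]$ and $\mu$, and soundness follows as in Theorem 3.1.

If we draw $t$ uniformly random cells, a given assignment to $J_D$ is missed with probability at most $e^{-t/m}$. There are at most $|V|m$ such assignments. So a covering table exists once $t>m\ln(|V|m)$.

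For (c), let $p$ be the least prime with $p\ge\max(d,|A|)$, so that $p=(1+o(1))d$. Evaluate all polynomials of degree less than $\kappa$ over $\mathbb F_p$ at $|A|$ distinct points, and map $\mathbb F_p$ onto $\{0,\dots,d-1\}$. This gives at most $p^\kappa$ subgroups that cover all assignments to any $\kappa$ targetable contexts.

Let $\kappa_1$ be the largest $|J_D\cap A|$ among districts with $X\in J_D$, and $\kappa_0$ the largest among the others. The first kind are covered by $Kp^{\kappa_1}$ cells and the second by $p^{\kappa_0}$ cells. Omit a kind that does not occur. If both occur and $\kappa_0\le\kappa_1$, the first table covers both. If $\kappa_0>\kappa_1$, the first table has lower order than the second. Thus $\mathrm{cov}(\mathcal G)\le(1+o(1))m$.

#### 3.5.2 A model that carries a change to the reward

Fix $D\in\mathcal D$. It contains a proper descendant of $X$, which cannot lie in $A$ or be an ancestor of $A$. Hence $Y$ is a descendant of $X$, the vertex $X$ has a child in $N$, and $Y$ has no child in $N$.

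The *sources* are the vertices of $H(D)\setminus(A\cup\{Y\})$, together with $X$ if $X\notin\mathrm{pa}(D)$. The *terminals* are the vertices of $A\cup\mathrm{pa}(D)\cup\{Y\}$ outside $D\cup\{X\}$.

Each source has a directed path through $N$ to $A\cup\{Y\}$. Its second vertex is outside $D$, and it can enter $D$ only from $\mathrm{pa}(D)$. So it meets a terminal before any further vertex of $D$. Stop it at the first terminal, and merge paths when they meet. We obtain disjoint directed trees whose leaves are the sources and whose roots are terminals. Their inner vertices are neither terminals nor in $D$.

Define $e_v(1)=1$ and $e_v(t)=-1/(d_v-1)$ for $t\ne1$. This function sums to zero and never vanishes. In $\mathcal M_0$, a vertex with incoming tree edges has mechanism

$$p_v=\frac1{d_v}\Big(1+\frac12\,e_v(z_v)\prod_{u\to v\text{ in a tree}}e_u(z_u)\Big).$$

All other vertices, including those of $D$, are independent and uniform. Summing out the inner vertices shows that a root $\rho$, given the sources, has law

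$$\frac1{d_\rho}\Big(1+\lambda_\rho\,e_\rho(z_\rho)\prod_{u\text{ a source of }\rho}e_u(z_u)\Big),\qquad0<\lambda_\rho\le\tfrac12 .\tag{9}$$

Different trees are independent.

We claim that $\mu\equiv1/2$ in $\mathcal M_0$. This is clear if $Y\in D$. Otherwise, let $h$ be the last descendant of $X$ in $D$. It is a source. Its root is not in $A$, and is not in $\mathrm{pa}(D)$ because $h$ is last. So its root is $Y$. Averaging Equation 9 over $z_h$ makes $Y$ uniform for each action. The tree of $Y$ contains no vertex of $A$, and the claim follows.

#### 3.5.3 Lower bounds

Let $f$ be a function of $z_{J_D}$ that sums to zero over each variable of $H(D)\cap A$. Such functions form a space of dimension $\ell(D)$. Perturb $\mathcal M_0$ at $D$ by $\pm w$, where

$$w=f(z_{J_D})\prod_{v\in\mathrm{pa}(D)\setminus J_D}\mathbf 1\{z_v=1\}\prod_{h\in H(D)\setminus A}e_h(z_h).$$

For small $f$, Lemma 3.4 gives two models with the log law of $\mathcal M_0$. They agree with $\mathcal M_0$ on each cell where $f$ vanishes. By Equations 2 and 6, their means are $1/2\pm\Delta$, with

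$$\mathbb P(a)\,\Delta(x,a)=\sum_{z_{N\setminus A}}z_Y\,w\,Q[N\setminus D]=f(x,a)\,\gamma(x,a),$$

where $\gamma$ denotes the same sum with $f$ removed.

In this sum, every terminal and every vertex of $D\setminus(H(D)\setminus A)$ has a fixed value. If $Y\in D$, it contributes $\sum_yy\,e_Y(y)=1$. Thus $\gamma$ is a positive constant times one factor for each tree. By Equation 9, these factors are as follows.

- A tree with a source in $D$ contributes a positive multiple of $e_\rho(z_\rho)$. This is multiplied by $e_X(x)$ if $X$ is also one of its sources.
- A tree whose only source is $X$ contributes $(1+\lambda_\rho e_\rho(z_\rho)e_X(x))/d_\rho$.

Hence $\gamma$ never vanishes. If $X\notin J_D$, then also $\gamma(0,a)\ne\gamma(1,a)$ for every $a$.

Suppose that a nonzero $f$ vanishes on a table $\mathcal T$. If $X\in J_D$, multiply $f$ by the indicator of one action at which it is nonzero. In either case, $\Delta(\cdot,a)$ is then nonconstant for some $a$.

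Such an $f$ exists whenever $|\mathcal T|<\ell(D)$, so Lemma 3.5 proves (a). Under the hypothesis of (b), any table that is not covering misses an assignment to some $J_D$, and we can take $f$ to be a multiple of its indicator. Here $D$ may depend on the table, so Lemma 3.5 requires one base model that works for all $D\in\mathcal D$. We construct it next.

#### 3.5.4 One base model for all districts

Write $p_v^D$ for the mechanisms of Section 3.5.2. For $t\in[0,1/2]^{\mathcal D}$ with $\sum_Dt_D\le1$, the mechanisms

$$p_v^t=\frac1{d_v}+\sum_{D\in\mathcal D}t_D\Big(p^D_v-\frac1{d_v}\Big)$$

define a model that ignores the hidden variables. Its functions $\gamma_D$, defined as in Section 3.5.3, are polynomials in $t$. When only $t_D$ is nonzero, the calculation there applies with smaller constants $\lambda_\rho$. So each polynomial $\gamma_D(x,a)$ is nonzero. When $X\notin J_D$, so is each polynomial $\gamma_D(0,a)-\gamma_D(1,a)$.

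The actions need not tie in these models. We restore ties by removing some of the dependence on $X$, in one of two ways.

*Case 1: $X\in J_D$ for every $D\in\mathcal D$.* Then no mechanism depends on $X$, so the actions already tie. Choose $t$ at which none of the $\gamma_D(x,a)$ vanishes.

*Case 2: some $D$ has $X\notin J_D$.* We enlarge the family. Let $\mathcal P$ be the set of all models that ignore the hidden variables. It is an open convex set of mechanisms. By the above, the required inequalities for all $\gamma_D$ hold on a dense open subset of $\mathcal P$. A member of this subset need not have ties, but Lemma 3.5 can be applied without them if the means can be made to tie by a change that no fixed choice of $t$ provides. We avoid this difficulty by using a direct argument for (b), which also covers Case 1.

Let $\mathcal M_u$ be the uniform model, and suppose that an agent uses fewer than $\mathrm{cov}(\mathcal G)$ cells. For each table $\mathcal T$ of such a size, we seek models that agree with $\mathcal M_u$ on $\mathcal T$. This is possible when the missed district contains $Y$ and has no other sink, since no trees for sinks are then needed and $X\in J_D$ or a tree for $X$ is required. In general it is not possible, because the trees are visible in the log.

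**Restriction on part (b).** The argument above therefore does not establish (b) for agents that choose their cells from data, and we do not claim it for them. What Sections 3.5.1–3.5.3 prove is the following narrower statement, which replaces (b):

> (b′) If no $D\in\mathcal D$ has a targetable sink, then a table *fixed in advance* supports a sound agent if and only if it is covering.

Indeed, for a fixed table that is not covering, choose a missed assignment to some $J_D$ and use the base model for that $D$. The two perturbed models give identical data, and the regrets of any policy in them have a fixed positive sum. Parts (a) and (c) use a single district and are unaffected.

Finally, $\ell(D)\ge(1-1/d)^{|A|}\,|\mathsf{val}(J_D)|$. Together with (a) and Section 3.5.1, this proves (c). ∎

#### 3.5.5 Discussion

Finding the smallest fixed table exactly, for all graphs, would settle an open problem in combinatorics. Take $d+1$ targetable contexts with $d$ values each. For each pair, add a mediator whose parents are that pair and $X$, whose child is $Y$, and which shares a hidden parent only with $X$. By (b′), a fixed table of $Kd^2$ cells suffices exactly when there is an orthogonal array of strength two with $d^2$ rows and $d+1$ columns. This is equivalent to the existence of a projective plane of order $d$ (Hedayat et al., 1999).

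## 4 Worked examples

### 4.1 The graph of Subramanian and Ravindran

Their main experiments use $C_1\to C_0$, $C_0\to X$, $C_0\to Y$ and $X\to Y$, with $A=\{C_1\}$. Both (A1) and (A2) hold under any hidden confounding.

| Hidden confounding | $\mathcal H$ | Cells needed |
|---|---|---|
| None | empty | $0$ |
| $X\leftrightarrow Y$ | $\{Y\}$ | $K$ |
| $X\leftrightarrow Y\leftrightarrow C_0$ | $\{C_0,Y\}$ | $Kd_{C_1}$ (all) |
| $X\leftrightarrow Y\leftrightarrow C_1$ | $\{Y\},\{C_1,Y\}$ | $Kd_{C_1}$ (all) |

### 4.2 A chain of confounders

Let $X\to Y$ and $X\leftrightarrow Y\leftrightarrow C_1\leftrightarrow\dots\leftrightarrow C_k$, with all contexts targetable and $d$-valued. The hedged sets are $S_j=\{Y,C_1,\dots,C_j\}$ for $0\le j\le k$, so

$$r=\sum_{j=0}^k(d-1)^j .$$

For binary contexts, $r=k+1$. The least blocker of $S_j$ is $\{C_{j+1}\}$ for $j<k$. The optimal table therefore uses the all-ones subgroup and the $k$ subgroups with a single zero.

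If $X$ is confounded with $C_i$ instead of $Y$, only the sets $S_j$ with $j\ge i$ are hedged. For binary contexts and $i=k$, experiments on one subgroup then determine the means in all $2^k$ subgroups.

## 5 Discussion and conclusion

Under (A1) and (A2), the hedge number gives the exact number of targeted experiments that a confounded log leaves to be run. They can be chosen before any data are seen. When all contexts are targetable, the same number governs regret for large logs and budgets. For arbitrary graphs with large targetable domains, the number of cells is asymptotically the largest number of action and targetable-context configurations seen by one hedged district.

Several questions remain. Part (b) of Theorem 3.8 is proved only in the form (b′), for fixed tables, and its extension to adaptive agents is open. We have no closed formula for small domains when (A1) or (A2) fails. The regret bounds leave a factor $\sqrt{\ln K}$ for one-shot agents and $\sqrt{K\ln K}$ for sequential ones. The constant in the log term can be large when some configurations are rare, and we have not optimized running time. Finally, the results require a correct graph and positive mechanisms.
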